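# A Universal Information Inequality for Greedy Group Selection in Logistic Regression with Independent Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost in logistic regression by selecting variable groups greedily rather than by exhaustive search. For mutually independent groups, we prove that their joint information about the label is at most a universal constant times the sum of their individual informations. The constant does not depend on the coefficients, the intercept, the number of groups or their distributions. The same constant serves for every link with a log-concave density and for noiseless halfspaces.

We derive two consequences for a greedy pursuit that refits the link along with the coefficients. At the population level, $2k$ steps give an excess log-loss within a universal factor of that of the best $k$ groups, with no sparsity or strong convexity assumption. From $n$ samples, the pursuit finds the $k$ relevant groups among $J$ candidates with $n$ within a universal factor of the information-theoretic limit, provided $\log J$ dominates $(kd+n^{1/3})\log n$, where $d$ is the group size. In that range it runs in time polynomial in $J$. The inequality is false for linear regression. It also extends the Keller–Klein lower bound on the first-degree weight of halfspaces from the Boolean cube to every product space.

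## 1 Introduction

In many classification problems the candidate predictors come in groups, and only a few groups matter. The groups may be of very different kinds: dummy variables of a factor with rare levels, heavy-tailed measurements, or basis expansions of a continuous variable. Examining all subsets of $k$ groups out of $J$ takes about $J^k$ model fits. One therefore uses a convex penalty [18] or adds groups one at a time, and would like to know the statistical price of the shortcut.

For linear models, greedy selection by Orthogonal Matching Pursuit has a well-developed theory [21]. Lozano, Świrszcz and Abe [12] carried the method over to logistic regression under the name Logit-GOMP. They proved a fast prediction rate under restricted strong convexity, and studied correct selection through the sign pattern of the residuals. They left the stochastic setting and other generalized linear models open.

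Other general guarantees also rest on curvature [22]. In particular, Elenberg et al. [5] showed that the ratio of restricted strong convexity to smoothness bounds the submodularity ratio of Das and Kempe [4]. These results allow dependent predictors. However, the curvature of the logistic loss at margin $s$ is at most $e^{-|s|}$, so the bounds deteriorate for strong signals and say nothing in the noiseless limit. Mutual information is submodular when the predictors are independent *given the label* [11], but independent predictors in a logistic model generally become dependent once the label is known.

Comparisons with the information-theoretic limit are known for particular designs. For Gaussian predictors, iterative thresholding estimates the direction of the coefficient vector at a near-optimal rate [15], and marginal screening is order-optimal when the nonzero coefficients are equal [17]. In group testing at low sparsity, decoding each item separately loses only a factor $\log 2$ [14, 20]. On the uniform Boolean cube, halfspaces have nearly the largest possible first-degree Fourier weight. This was proved for balanced halfspaces in [7], for low-influence ones in [16], and in general by Keller and Klein [9], settling a conjecture of Kalai, Keller and Mossel.

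We prove that for independent groups, with no further assumption on the design or the coefficients, information about a logistic label is additive up to a universal constant (Theorem 1). This inequality takes the place of restricted strong convexity. It gives a population-level comparison with best-subset selection (Theorem 2) and a non-asymptotic selection guarantee (Theorem 3). The latter matches the information-theoretic limit, model by model, when the number of candidates is large enough (Corollary 1). When the relevant groups share a known distribution and coefficient vector and the labels are not rare, the same optimality holds for all $k\le\sqrt J$ (Corollary 2). Our pursuit modifies Logit-GOMP, and Section 4 shows that some modification is necessary.

## 2 Greedy Group Selection in Logistic Regression

### 2.1 Model Formulation

We observe independent copies $(x^{(i)},y^{(i)})$, $i\le n$, of a pair $(x,y)$. Here $y\in\{0,1\}$, and $x=(x_1,\dots,x_J)$ consists of $J$ groups, each of dimension at most $d$. The model is
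$$
P(y=1\mid x)=F\Big(\beta_0+\sum_{j=1}^J\beta_j^\top x_j\Big).
$$
We call $F$ *admissible* if it is the distribution function of a log-concave density, or the step $F(s)=\mathbf 1\{s\ge0\}$. The logistic, probit and complementary log-log models are admissible, and we assume admissibility throughout. Let $\mathcal G=\{j:\beta_j\neq0\}$. We use one of two design assumptions.

**Assumption A1:** *The groups $x_1,\dots,x_J$ are mutually independent.*

**Assumption A2:** *The groups in $\mathcal G$ are mutually independent, and each other group is independent of $x_{\mathcal G}$.*

Assumption A2 is the weaker one, since irrelevant groups may depend on each other. Neither assumption restricts the distribution within a group.

For a set $T$ of groups and $j\notin T$, define
$$
\mathcal E(T)=H(y\mid x_T)-H(y\mid x),\qquad g(j\mid T)=I(x_j;y\mid x_T)=\mathcal E(T)-\mathcal E(T\cup\{j\}).
$$
Thus $\mathcal E(T)$ is the excess log-loss of the best predictor that uses only $x_T$, and $g(j\mid T)$ is the gain from adding group $j$. Logarithms are natural, $\log_+=\max(\log,0)$, and $C$ denotes a universal constant that may change from line to line.

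### 2.2 Isotonic Group Pursuit

Under A1, or under A2 when $T\subseteq\mathcal G$,
$$
P(y=1\mid x_T)=G_T(\beta_T^\top x_T),\qquad G_T(s)=\mathbb E\,F\Big(s+\beta_0+\sum_{j\notin T}\beta_j^\top x_j\Big). \tag{1}
$$
Omitting groups changes the link, but the new link is still nondecreasing. We therefore refit it by isotonic regression, an idea used for single-index models in [8]. For a set $A$ of groups, let
$$
\ell(A)=\sup_{\theta,\,G}\ \sum_{i=1}^n\Big[y^{(i)}\log G(\theta^\top x_A^{(i)})+(1-y^{(i)})\log\big(1-G(\theta^\top x_A^{(i)})\big)\Big],
$$
where $G:\mathbb R\to[0,1]$ ranges over nondecreasing functions. The method, Iso-GP, is given in Figure 1. It differs from Logit-GOMP in refitting the link and in ranking groups by likelihood gain. It needs no knowledge of $F$, $\beta$, $|\mathcal G|$ or the distribution of $x$.

> **Input:** The data and a confidence parameter $\delta\in(0,1)$.
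> **Output:** The selected set $\hat{\mathcal G}$.
> **Initialization:** $T=\emptyset$.
> **For** $t=1,\dots,J$
> &emsp;Let $\gamma_t=\big(2(d+1)t+12n^{1/3}\big)\log n+\log(4J/\delta)$.
> &emsp;Let $j^*=\arg\max_{j\notin T}\ell(T\cup\{j\})$.
> &emsp;If $\ell(T\cup\{j^*\})-\ell(T)\le\gamma_t$, **break**.
> &emsp;Set $T=T\cup\{j^*\}$.
> **End.** Return $\hat{\mathcal G}=T$.

Figure 1: Method *Iso-GP*

The fit depends on $\theta$ only through the ordering of the projections $\theta^\top x_A^{(i)}$. These orderings are the faces of an arrangement of $\binom n2$ hyperplanes, so there are at most $n^{2d|A|}$ of them. Enumerating them and running the pool-adjacent-violators algorithm [2] computes $\ell(A)$ in $n^{O(d|A|+1)}$ arithmetic operations.

The *population pursuit* uses exact gains. It starts from $T_0=\emptyset$ and forms $T_{t+1}$ by adding a maximizer of $g(j\mid T_t)$ over $j\notin T_t$.

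## 3 Theoretical Analysis

### 3.1 Prediction Accuracy

We state the information inequality and its consequence for prediction. The proofs follow the statements.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $Z_1,\dots,Z_m$ be independent real random variables, let $F$ be admissible, and let $P(y=1\mid Z)=F(Z_1+\dots+Z_m)$. Then*
$$
\sum_{j=1}^m I(Z_j;y)\ \le\ I(Z_1,\dots,Z_m;y)\ \le\ C_0\sum_{j=1}^m I(Z_j;y).
$$
*Consequently, under Assumption A1, every set $T$ satisfies*
$$
\sum_{j\notin T}g(j\mid T)\ \le\ \mathcal E(T)\ \le\ C_0\sum_{j\notin T}g(j\mid T). \tag{2}
$$

**Theorem 2.** *Under Assumption A1, for every $\beta$, sparse or not, and all integers $k,r\ge1$ with $k+r\le J$, the population pursuit satisfies*
$$
\mathcal E(T_{k+r})\le C_0\Big(1+\frac kr\Big)\min_{|A|\le k}\mathcal E(A).
$$

**Proofs of Theorem 1 and Theorem 2.** The left inequality in Theorem 1 is the usual superadditivity of information for independent inputs. To obtain (2), condition on $x_T$, take $Z_j=\beta_j^\top x_j$ for $j\notin T$, and absorb the constant term into one summand. So we must prove the right inequality, and we may assume $m\ge2$.

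*Reductions.* Each information in the theorem is a difference of expected binary entropies, so we may pass to limits by bounded convergence. First replace $F(s)$ by $\mathbb E F(s+\sqrt\epsilon+\epsilon N)$, with $N$ standard normal. This converges pointwise to $F$ and has a smooth, bounded, positive, log-concave density. As $F$ is now Lipschitz, we may also truncate each $Z_j$ and add a small independent Gaussian to it. Hence we may assume that $Z_j$ is integrable and has a positive density.

Replacing $(y,Z,F(s))$ by $(1-y,-Z,1-F(-s))$ if necessary, we also assume $\mu=P(y=1)\le1/2$.

Write $S=\sum_jZ_j$, $S_{-j}=S-Z_j$ and $\rho=F/\mu$. The function $\rho$ is bounded, increasing and log-concave. Let $P=\otimes_j P_j$ be the law of $Z$, and let $Q$ be its law given $y=1$. Then $dQ/dP=\rho(S)$, and the marginal $Q_j$ has the increasing $P_j$-density
$$
h_j(z)=\mathbb E\,\rho(z+S_{-j}).
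$$
Expectations without a subscript are under $P$. With $\Phi(u)=u\log u-u+1$, put
$$
K=\mathrm{KL}(Q\|P)=\mathbb E\,\Phi(\rho(S)),\qquad D_j=\mathrm{KL}(Q_j\|P_j)=\mathbb E\,\Phi(h_j(Z_j)),\qquad D=\sum_jD_j .
$$
We use the elementary bounds
$$
\tfrac13\min\{(u-1)^2,|u-1|\}\le\Phi(u)\le(u-1)^2,\qquad u\log_+u\le\Phi(u)+u, \tag{3}
$$
and, for any probability measure $R$ and event $A$,
$$
R(A)\log\frac1{P(A)}\le \mathrm{KL}(R\|P)+\log2. \tag{4}
$$

The divergence of Bernoulli$(a)$ from Bernoulli$(\mu)$ is $\mu\Phi(a/\mu)+(1-\mu)\Phi\big(\frac{1-a}{1-\mu}\big)$. The first term is at least $(a-\mu)^2/2$, and the second is at most $2(a-\mu)^2$. Therefore $I(Z;y)\le5\mu K$ and $I(Z_j;y)\ge\mu D_j$. It suffices to prove
$$
K\le CD. \tag{5}
$$

The first lemma says that increasing densities cannot cancel in a mixture. It plays the role that the sign pattern of the residuals plays in [12].

**Lemma 1.** *Let $f,f'$ be bounded nondecreasing densities with respect to a probability measure $\nu$ on $\mathbb R$. Let $h=\alpha f+(1-\alpha)f'$ with $3/4\le\alpha<1$. Then $\int\Phi(f)\,d\nu\le4\int\Phi(h)\,d\nu$.*

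*Proof.* Write $h=u+v$, where $u=1+\alpha(f-1)$ and $v=(1-\alpha)(f'-1)$. Convexity gives $\Phi(h)\ge\Phi(u)+v\log u$. Both $v$ and $\log u$ are nondecreasing and $v$ has mean zero, so $\int v\log u\,d\nu\ge0$ by Chebyshev's association inequality.

Next, $\Phi(1+t)=t^2\int_0^1\frac{1-s}{1+st}\,ds$. The integral decreases in $t$, and equals $1$ at $t=-1$ and $1/2$ at $t=0$. Hence $\Phi(u)\ge\alpha^2\Phi(f)/2\ge\Phi(f)/4$. □

The second lemma controls the part of $K$ that comes from one coordinate being large.

**Lemma 2.** *If $Q(Z_j\le b)\ge\alpha>0$, then*
$$
\mathbb E_Q[\log_+\rho(S);\,Z_j>b]\le D_j+(2+K/\alpha)\,Q(Z_j>b).
$$

*Proof.* Under $Q$, given $Z_j=z$, the other coordinates have density $q_z=\rho(z+S_{-j})/h_j(z)$. Let $K_z=\mathbb E[q_z\log q_z]$. For $z'<z$, log-concavity of $\rho$ makes $q_{z'}/q_z$ a nondecreasing function of $S_{-j}$. The function $\log q_z$ is nondecreasing too. Gibbs' inequality and then Chebyshev's association inequality give
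$$
K_{z'}\ge\mathbb E[q_{z'}\log q_z]\ge K_z .
$$
By the chain rule, $K\ge\mathbb E_QK_{Z_j}\ge\alpha K_z$ for every $z>b$. Since $u\log u\ge-1$, for such $z$ we have
$$
\mathbb E_Q[\log_+\rho(S)\mid Z_j=z]\le\log_+h_j(z)+K/\alpha+1.
$$
Integrate against $Q_j$ over $z>b$ and use (3). □

The main step proves (5) up to an additive constant. It uses the following theorem of Feige [6]: *if $V_1,\dots,V_r$ are independent and nonnegative with $\mathbb EV_i\le1$, then for every $\eta>0$,*
$$
\Pr\Big(\sum_iV_i<\sum_i\mathbb EV_i+\eta\Big)\ge\min\Big\{\frac{\eta}{1+\eta},\frac1{13}\Big\}.
$$

**Lemma 3.** $K\le C(D+1)$.

*Proof.* We truncate $Q$ from above, and then imitate the truncated measure by a product measure whose divergence from $P$ is $O(D)$.

*Truncation.* Let $a_j$ be the median of $Q_j$. By continuity, choose $\tau>0$ so that, with $b_j=a_j+\tau$ and $\pi_j=Q(Z_j>b_j)$, we have $\sum_j\pi_j=1/4$. Let $B=\{Z_j\le b_j\text{ for all }j\}$, so that $Q(B)\ge3/4$. Let $\tilde Q=Q(\cdot\mid B)$, with marginals $\tilde Q_j$, and put
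$$
e_j=\mathbb E_{\tilde Q}Z_j,\qquad \Delta_j=b_j-e_j,\qquad s^*=\sum_je_j .
$$
Each of the events $\{Z_j\le a_j\}$ and $\{Z_j\ge a_j\}$ has $\tilde Q$-probability at least $1/4$. In particular $\Delta_j\ge\tau/4$.

We bound $K=\mathbb E_Q\log\rho(S)$ by Jensen's inequality on $B$, and by Lemma 2 with $\alpha=3/4$ on its complement:
$$
K\le\log_+\rho(s^*)+D+\tfrac12+\tfrac13K. \tag{6}
$$
It remains to bound $\log_+\rho(s^*)$.

*A product measure.* Define
$$
R=\otimes_jR_j,\qquad R_j=(1-\pi_j)\,\tilde Q_j+Q_j|_{(b_j,\infty)}.
$$
Let $P_j^-$ and $Q_j^-$ be $P_j$ and $Q_j$ conditioned on $(-\infty,b_j]$. Splitting on $B_j=\{Z_i\le b_i\text{ for all }i\ne j\}$ gives
$$
Q_j^-=\alpha\tilde Q_j+(1-\alpha)Q_j',\qquad \alpha=\frac{Q(B)}{1-\pi_j}\in[3/4,1).
$$
The $P_j^-$-densities of $\tilde Q_j$ and $Q_j'$ are proportional to $\mathbb E[\rho(z+S_{-j});B_j]$ and $\mathbb E[\rho(z+S_{-j});B_j^c]$. Both are nondecreasing in $z$. By Lemma 1,
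$$
\mathrm{KL}(\tilde Q_j\|P_j^-)\le4\,\mathrm{KL}(Q_j^-\|P_j^-).
$$
The measures $R_j$ and $Q_j$ agree above $b_j$ and have the same mass below it. The chain rule therefore gives $\mathrm{KL}(R_j\|P_j)\le4D_j$, and so $\mathrm{KL}(R\|P)\le4D$.

*Reaching the level $s^*$.* Fix $j$ and let
$$
A_j=\{S_{-j}\ge s^*-b_j\}=\Big\{\sum_{i\ne j}(Z_i-e_i)\ge-\Delta_j\Big\}.
$$
We claim that $R(A_j)\ge1/70$. We have $R(B)\ge3/4$ and $R(\cdot\mid B)=\otimes_i\tilde Q_i$. Work under this last measure, and let $\Delta=\max_{i\ne j}\Delta_i$ be attained at $i=l$.

Apply Feige's theorem with $V_i=(b_i-Z_i)/\Delta$ and $\eta=1/8$. For any index set $U$ not containing $j$, it gives
$$
\sum_{i\in U}(Z_i-e_i)>-\Delta/8\quad\text{with probability at least }1/13.
$$

- If $\Delta\le2\tau$, let $U$ contain all indices other than $j$. Since $\Delta/8\le\tau/4\le\Delta_j$, the event $A_j$ has probability at least $1/13$.
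- If $\Delta>2\tau$, then $a_l-e_l=\Delta-\tau>\Delta/2$. So $Z_l-e_l\ge\Delta/2$ with probability at least $1/4$. Let $U$ contain all indices other than $j$ and $l$. By independence, $A_j$ has probability at least $1/52$.

Multiplying by $R(B)$ proves the claim.

*Conclusion.* By (4), $\log(1/P(A_j))\le70(4D+\log2)$. For $z>b_j$ we have $h_j(z)\ge P(A_j)\rho(s^*)$, and hence
$$
\log_+\rho(s^*)\le\log_+h_j(z)+70(4D+\log 2).
$$
Integrate against $Q_j$ over $z>b_j$, sum over $j$, and use (3) and $\sum_j\pi_j=1/4$. This gives
$$
\log_+\rho(s^*)\le4D+1+70(4D+\log2).
$$
Substituting into (6) proves the lemma. □

To remove the additive constant, we show that small $D$ forces $\rho(S)$ to concentrate. The proof reduces to the Boolean cube by pairing, as in [3], and then uses the Khintchine argument of [7].

**Lemma 4.** *If $D\le1$, then $\mathbb E|\rho(S)-1|\le C(\lambda\sqrt D+1/\lambda)$ for every $\lambda\ge1$.*

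*Proof.* Let $Z'$ be an independent copy of $Z$, with sum $S'$. Put
$$
r_j=|Z_j-Z_j'|/2,\qquad \varepsilon_j=\operatorname{sign}(Z_j-Z_j'),\qquad w_j=\min(r_j/\tau,1),
$$
with $\tau$ chosen so that $\sum_j\mathbb Ew_j^2=\lambda$. If $m\le\lambda$, take $\tau=0$ and $w_j=1$ instead. In both cases
$$
P(\|r\|_2<\tau)\le e^{1-\lambda/2},
$$
because this event implies $\sum_jw_j^2<1$, and $e^{-v}\le1-v/2$ on $[0,1]$.

Condition on the unordered pairs $\{Z_j,Z_j'\}$, and write $\mathbb E_\varepsilon$ for the conditional expectation. The $\varepsilon_j$ are then independent uniform signs, and $S$ is a constant plus $\sum_j\varepsilon_jr_j$. Fix $t$, and let $f=\mathbf 1\{S\ge t\}$, $p=\mathbb E_\varepsilon f$ and $c_j=\mathbb E_\varepsilon[\varepsilon_jf]\ge0$. Since $f-p$ has the sign of $S-t$, symmetry and Khintchine's inequality give
$$
\sum_jr_jc_j=\mathbb E_\varepsilon[(f-p)(S-t)]\ge p(1-p)\,\mathbb E_\varepsilon|S-t|\ge p(1-p)\,\|r\|_2/\sqrt3 .
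$$
When $\|r\|_2\ge\tau$ we have $w_j\ge r_j/\|r\|_2$, and so $\sum_jw_jc_j\ge p(1-p)/\sqrt3$.

Let $u(t)=P(S\ge t)$, and let $f=\sum_Uf_U$ be the Hoeffding decomposition. Averaging over the signs replaces $f_U$ by the mean of $2^{|U|}$ orthogonal copies, and different $U$ remain orthogonal. Hence $\operatorname{Var}p\le\frac12\operatorname{Var}f$, which means $\mathbb E\,p(1-p)\ge u(1-u)/2$. Setting $M(t)=\sum_j\mathbb E[w_j\varepsilon_j\mathbf 1\{S\ge t\}]\ge0$, we obtain
$$
u(t)(1-u(t))\le4M(t)+2e^{-\lambda/2}. \tag{7}
$$

We now integrate against $\rho'$, using $\rho(S)=\int\mathbf 1\{S\ge t\}\rho'(t)\,dt$. By (3), $w|h-1|\le\theta w^2+3\Phi(h)/\theta$ for $w,\theta\in(0,1]$. With $\theta=\sqrt D$, this gives
$$
\int M\rho'\,dt=\sum_j\mathbb E\big[w_j\varepsilon_j(h_j(Z_j)-1)\big]\le(\lambda+3)\sqrt D .
$$
Choose $t_0$ with $u(t_0)=e^{-\lambda/4}$. For $t\le t_0$, the last term of (7) is at most $2e^{-\lambda/4}u(t)$, and $\int u\rho'\,dt=1$. For $t>t_0$, (4) and Lemma 3 give
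$$
\int_{t_0}^\infty u\rho'\,dt\le Q(S>t_0)\le4(K+\log2)/\lambda\le C/\lambda .
$$
The lemma follows, since $\mathbb E|\rho(S)-1|\le\mathbb E|\rho(S)-\rho(S')|=2\int u(1-u)\rho'\,dt$. □

*Proof of (5).* By Lemma 3 we may assume that $D\le c_0$ for a small universal constant $c_0$, and then $K\le C$.

After an affine change of the variable $S$, assume $\rho(0)=\rho'(0)=1$. Because $\rho'$ is log-concave, $\rho'\circ\rho^{-1}$ is concave. It is positive on $(0,1/\mu)\supseteq(0,2)$ and equals $1$ at $1$. It follows that $|\rho'-1|\le|\rho-1|$, and therefore $|\rho(s)-1|\le e^{|s|}-1$. In particular,
$$
\rho,\rho'\in[\tfrac12,\tfrac32]\ \text{ on }[-\tfrac13,\tfrac13],\qquad \rho'\le3\ \text{ where }\rho\le3,\qquad \rho(s)\le e^s\ \text{ for }s\ge0. \tag{8}
$$
If $|S|>1/4$, then $|\rho(S)-1|\ge1/8$. Lemma 4 with $\lambda=D^{-1/4}$ thus gives $P(|S|>1/4)\le1/4$ when $c_0$ is small.

Let $z_j$ be the median of $P_j$, and let $X_j=Z_j-z_j$. By independence,
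$$
P(|S_{-j}+z_j|>1/4)\le2P(|S|>1/4)\le1/2.
$$
By (8), $h_j'\ge1/4$ within distance $1/12$ of $z_j$. Hence $|h_j(Z_j)-h_j(z_j)|\ge\min(|X_j|,1)/48$. Also, $|h_j(Z_j)-1|\ge|h_j(z_j)-1|$ with probability at least $1/2$. The triangle inequality and (3) now give
$$
\mathbb E\min(X_j^2,1)\le CD_j. \tag{9}
$$

Put
$$
Y_j=X_j\mathbf 1\{|X_j|\le1\},\qquad W=\sum_j(Y_j-\mathbb EY_j),\qquad s_0=\sum_j(z_j+\mathbb EY_j),
$$
and let $A=\{\max_j|X_j|>1\}$. By (9), $\mathbb EW^2+P(A)\le CD$. Outside $A$ we have $S=s_0+W$. For small $c_0$, the events $A^c$, $\{|W|\le1/12\}$ and $\{|S|\le1/4\}$ intersect, so $|s_0|\le1/3$.

Let $\rho_0=\rho(s_0)$. Since $\rho_0-1-\log\rho_0\ge0$, we have $K\le\mathbb E[\rho_0\Phi(\rho(S)/\rho_0)]$. Splitting at $\rho(S)=3$ and using (3) and (8),
$$
K\le18\big(\mathbb EW^2+P(A)\big)+2\,\mathbb E[\rho(S)\log\rho(S);\ \rho(S)>3].
$$
The first term is at most $CD$. We split the second according to whether some $X_j$ exceeds $1$.

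- For each $j$, Pinsker's inequality gives $Q(X_j\le1)\ge1/4$. Also $Q(X_j>1)\le2P(X_j>1)+3D_j\le CD_j$, by (3) and (9). By Lemma 2, the event $\{X_j>1\}$ contributes at most $CD_j$.
- If all $X_j\le1$, then $S\le W+1/3$, so $\rho(S)>3$ forces $W\ge2/3$. There $\rho(S)\log\rho(S)\le C(\cosh2W-1)$, by (8). As $W$ is a sum of independent centered variables bounded by $2$, we have $\mathbb E\cosh2W-1\le e^{C\mathbb EW^2}-1\le CD$.

This proves (5) and Theorem 1. □

For Theorem 2, fix $A$ with $|A|\le k$. By independence, $g(j\mid T)=I(x_j;(y,x_T))$ is nondecreasing in $T$. So a step that adds a group $j\notin A$ has gain
$$
g(j\mid T_t)\le\mathcal E(T_t\cup A)-\mathcal E(T_{t+1}\cup A).
$$
These gains sum to at most $\mathcal E(A)$, and at least $r$ of the first $k+r$ steps are of this kind. Hence for some $T=T_t$ with $t<k+r$, every available gain is at most $\mathcal E(A)/r$. Using both sides of (2),
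$$
\mathcal E(T_{k+r})\le\mathcal E(T)\le C_0\Big(\frac kr\,\mathcal E(A)+\sum_{j\notin T\cup A}g(j\mid T\cup A)\Big)\le C_0\Big(\frac kr+1\Big)\mathcal E(A).\qquad\square
$$

### 3.2 Variable Selection Accuracy

In this section $k=|\mathcal G|\ge1$. The difficulty of finding $\mathcal G$ is measured by the *capacity*
$$
\kappa=\min_{T\subsetneq\mathcal G}\frac{\mathcal E(T)}{|\mathcal G\setminus T|}.
$$

We first recall the classical lower bound [13, 1, 19]. Fix a model on $k$ independent groups. Offer $N$ independent copies of each group as candidates, so that $J=kN$, and let one unknown copy of each be the relevant one. Suppose a procedure finds $\mathcal G$ with probability at least $1-\delta$ for every placement. Then, even if it knows the model,
$$
n\kappa\ge(1-\delta)\log(J/k)-\log2. \tag{10}
$$
To see this, reveal the positions of the groups in $T$ and draw the others uniformly. The data carry at most $n\mathcal E(T)$ nats about the hidden positions. Fano's inequality gives $n\mathcal E(T)\ge(1-\delta)|\mathcal G\setminus T|\log N-\log2$, which implies (10).

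**Theorem 3.** *There is a universal constant $C_1\ge1$ with the following property. Suppose that Assumption A2 holds and $n\ge\max(3,k)$, and let*
$$
\Lambda=\log J+\big(kd+n^{1/3}+\log(1/\delta)\big)\log n .
$$
*With probability at least $1-\delta$, Iso-GP selects no group outside $\mathcal G$, and its output satisfies*
$$
\mathcal E(\hat{\mathcal G})\le C_1\,|\mathcal G\setminus\hat{\mathcal G}|\,\Lambda/n .
$$
*On this event, if $n\kappa>C_1\Lambda$, then Iso-GP selects exactly $\mathcal G$ in $k$ steps and stops.*

The proof uses two lemmas. The first uses the arcsine grid of [10].

**Lemma 5.** *Let $n\ge3$ and $|A|\le t$. For any fixed predictors, the sum of $e^{\ell(A)}$ over all label vectors in $\{0,1\}^n$ is at most $\exp\{(2dt+12n^{1/3})\log n\}$.*

*Proof.* There are at most $n^{2dt}$ orderings of the projections, with ties broken by index. For each ordering, the likelihood over nondecreasing sequences of probabilities is maximized by a sequence that is constant on blocks and equal to the block averages of the labels [2].

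Let $q=\lceil n^{1/3}\rceil$. Write each block average as $\sin^2a$ with $a\in[0,\pi/2]$. Round $a$ to the nearest point $a'$ of the grid $\{(l-\frac12)\pi/(2q):1\le l\le q\}$. Rounding preserves monotonicity, and $|a-a'|\le\pi/(4q)\le\sin2a'$. Bounding the Bernoulli divergence by the $\chi^2$ divergence, the loss in log-likelihood per observation is at most
$$
\frac{4\sin^2(a-a')\sin^2(a+a')}{\sin^2 2a'}\le\frac{\pi^2}{q^2}.
$$
There are at most $(n+1)^{q-1}$ nondecreasing grid sequences. The likelihood of each sums to one over the label vectors. The total is therefore at most $n^{2dt}(n+1)^{q-1}e^{\pi^2n/q^2}$, which gives the claim. □

**Lemma 6.** *Let $\iota=\log\frac{P(y\mid x_T,x_j)}{P(y\mid x_T)}$ and $I=\mathbb E\,\iota=g(j\mid T)$. Suppose that $M\ge2$ and $\mathbb E(\iota-M)_+\le I/4$. Then a sum of $n$ independent copies of $\iota$ exceeds $nI/4$ with probability at least $1-e^{-nI/(16M)}$.*

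*Proof.* Let $\psi(u)=e^{-u}-1+u$ and $\iota'=\min(\iota,M)$. Since $\mathbb Ee^{-\iota}\le1$, we have $\mathbb E\psi(\iota')\le\mathbb E\psi(\iota)\le I$.

For $u\le M$ and $0<\lambda\le1$, we have $\psi(\lambda u)\le\lambda^2M\psi(u)$. For $u<0$ this follows from the power series. For $u\ge0$ it follows from $u^2/(2+u)\le\psi(u)\le u^2/2$. With $\lambda=1/(4M)$,
$$
\mathbb Ee^{-\lambda\iota'}\le1-\tfrac34\lambda I+\lambda^2MI=1-\lambda I/2 .
$$
Chernoff's bound completes the proof. □

*Proof of Theorem 3.* Let $\ell^*(A)=\sum_i\log P(y^{(i)}\mid x_A^{(i)})$. Consider the sets $A=T$ and $A=T\cup\{j\}$, where $T\subseteq\mathcal G$, $|T|=t-1$ and $j$ is arbitrary. By (1) and A2, the true conditional law of $y$ given $x_A$ lies in the fitted class. So $\ell(A)\ge\ell^*(A)$. Moreover, $\ell^*(T\cup\{j\})=\ell^*(T)$ when $j\notin\mathcal G$.

Lemma 5 bounds $\mathbb E\,e^{\ell(A)-\ell^*(A)}$, and Markov's inequality gives
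$$
P\big(\ell(A)-\ell^*(A)>\gamma_t\big)\le n^{-2t}\delta/(4J).
$$
For each $t$ there are at most $2Jn^{t-1}$ such sets. Hence, with probability at least $1-\delta/2$, all of them satisfy
$$
0\le\ell(A)-\ell^*(A)\le\gamma_t. \tag{11}
$$

For $T\subsetneq\mathcal G$, let $j_T$ maximize $g(j\mid T)$ over $j\in\mathcal G\setminus T$, and let $I_T$ be the maximum. Call $T$ *active* if
$$
nI_T\ge32\big(k+\log(2/\delta)\big)\log n .
$$
Since $y$ is binary, $P(\iota>s)\le P(-\log P(y\mid x_T)>s)\le2e^{-s}$. So Lemma 6 applies to every active $T$ with $M=2\log n$. A union bound over at most $2^k$ sets shows that, with probability at least $1-\delta/2$,
$$
\ell^*(T\cup\{j_T\})-\ell^*(T)>nI_T/4\quad\text{for all active }T. \tag{12}
$$

Assume (11) and (12). While the current set lies in $\mathcal G$, every irrelevant group has likelihood gain at most $\gamma_t$ and cannot be selected. By induction, $\hat{\mathcal G}\subseteq\mathcal G$.

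Suppose the algorithm stops at $T\subsetneq\mathcal G$. By (11) and the stopping rule, $\ell^*(T\cup\{j_T\})-\ell^*(T)\le2\gamma_k$. So either $T$ is not active or $nI_T\le8\gamma_k$. In both cases $I_T\le C\Lambda/n$. Applying (2) to the groups in $\mathcal G$ gives
$$
\mathcal E(T)\le C_0|\mathcal G\setminus T|\,I_T\le C_1|\mathcal G\setminus T|\,\Lambda/n .
$$
If $n\kappa>C_1\Lambda$, this contradicts the definition of $\kappa$. □

**Corollary 1.** *Suppose that A2 holds, $\kappa>0$, $J\ge2$ and $\delta\le1/2$. Let $n=\lceil3C_1\kappa^{-1}\log J\rceil$, and suppose that*
$$
\big(kd+n^{1/3}+\log(1/\delta)\big)\log n\le\log J. \tag{13}
$$
*Then, with probability at least $1-\delta$, Iso-GP returns $\mathcal G$ after a number of arithmetic operations polynomial in $J$. This sample size is within a universal factor of the lower bound (10). For every fixed model and fixed $\delta$, condition (13) holds for all large $J$.*

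*Proof.* Since $\kappa\le(\log2)/k$, we have $n\ge3k$. Condition (13) gives $\Lambda\le2\log J$, $n^{kd}\le J$ and $k\le\log J$. Apply Theorem 3 and the operation count of Section 2.2, and compare with (10). □

Condition (13) pays for learning the coefficients and the link. When these are known and the relevant groups are alike, it can be dropped, and the separate decoder of [14, 20] suffices.

**Corollary 2.** *Suppose that A2 holds, that all groups have dimension $d$, and that the relevant groups share one distribution and one coefficient vector. Suppose that the model is known apart from $\mathcal G$, and that $\mathcal E(\emptyset)>0$. Let $\mu=\min\{P(y=0),P(y=1)\}$, and let $\iota(x_j,y)=\log\frac{P(y\mid x_j)}{P(y)}$ be computed as if $j$ were relevant. Select each $j$ with $\sum_i\iota(x_j^{(i)},y^{(i)})>\log(2J/\delta)$. This recovers $\mathcal G$ with probability at least $1-\delta$ whenever*
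$$
n\ge\frac{Ck}{\mathcal E(\emptyset)}\Big(\log\frac{2J}\delta+\log\frac1\mu\,\log\frac{2k}\delta\Big).
$$

*Proof.* For an irrelevant group, $\mathbb Ee^{\iota}=1$, so it is selected with probability at most $\delta/(2J)$. For a relevant group, Theorem 1 and symmetry give $\mathbb E\,\iota\ge\mathcal E(\emptyset)/(C_0k)$. Since $\iota\le\log(1/\mu)$, Lemma 6 applies with $M=3\log(1/\mu)$. Take a union bound. □

We have $\kappa\le\mathcal E(\emptyset)/k$. So for fixed $\delta\le1/2$, $\mu$ bounded below and $J$ large, Corollary 2 matches (10) up to a constant for all $k\le\sqrt J$.

## 4 Examples

### 4.1 Halfspaces on Product Spaces

Let $f=\mathbf 1\{\sum_jZ_j\ge0\}$, with arbitrary independent summands and $\mathbb Ef=\mu\in(0,1/2]$. We have $I(Z;f)\ge\mu\log(1/\mu)$ and $I(Z_j;f)\le\operatorname{Var}(\mathbb E[f\mid Z_j])/(\mu(1-\mu))$. Theorem 1 therefore gives
$$
\sum_j\operatorname{Var}\big(\mathbb E[f\mid Z_j]\big)\ge\frac{\mu^2\log(1/\mu)}{2C_0}.
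$$
On the uniform Boolean cube the left side is the first-degree Fourier weight, and this is the lower bound in Theorem 1.1 of [9]. Here it holds for every product distribution.

### 4.2 Limits of the Results

**Example 1: linear regression.** Let $Z_j\sim\mathcal N(0,1/m)$ be independent, with $m\ge2$, and let $y=\sum_jZ_j+\mathcal N(0,\sigma^2)$. Then $I(Z;y)=\frac12\log(1+\sigma^{-2})$, whereas
$$
\sum_jI(Z_j;y)=-\frac m2\log\Big(1-\frac1{m(1+\sigma^2)}\Big)\le1 .
$$
Letting $\sigma\to0$ shows that Theorem 1 fails for a real-valued response.

**Example 2: a monotone link that is not admissible.** With the same $Z_j$, let $f=\mathbf 1\{\sum_jZ_j\ge t\}$, $\nu=\mathbb Ef$ and $P(y=1\mid Z)=\frac14+\frac12f$. Pinsker's inequality gives $I(Z;y)\ge\nu(1-\nu)/2$. The Hermite expansion of $f$ gives
$$
\sum_jI(Z_j;y)\le\tfrac43\sum_j\operatorname{Var}\big(\mathbb E[f\mid Z_j]\big)\le\tfrac43\big(\phi(t)^2+\nu/m\big),
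$$
where $\phi$ is the standard normal density. The ratio $I(Z;y)/\sum_jI(Z_j;y)$ is unbounded as $t,m\to\infty$. Monotonicity of the link alone is therefore not enough.

**Example 3: Logit-GOMP is not within a constant of capacity.** Fix $\epsilon<1/10$. Let the predictors be independent scalars, equal to $\pm1$ with probability $\epsilon/2$ each and to $\pm\epsilon$ with probability $(1-\epsilon)/2$ each. Take the logistic model with $\mathcal G=\{1\}$ and $\beta_0=0$, and with $\beta_1$ so large that $\kappa\ge1/2$.

The first step of Logit-GOMP maximizes $|\sum_iv_i|/\|v\|_2$ over $j$, where $v_i=(2y^{(i)}-1)x_j^{(i)}$. For $j=1$, this score is at most $\|v\|_1/\|v\|_2\le(2+o_P(1))\sqrt{\epsilon n}$.

For $j\neq1$, the $v_i$ are independent with the law of a predictor. Consider the law with mass $9\epsilon$ at $1$ and the rest split equally between $\pm\epsilon$. Its divergence from the predictor law is at most $9\epsilon\log18<27\epsilon$. Its mean divided by its root mean square exceeds $2.8\sqrt\epsilon$. By Sanov's theorem, for large $n$ each irrelevant score exceeds $2.5\sqrt{\epsilon n}$ with probability at least $e^{-27\epsilon n}$, independently over $j$.

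Hence, with $n=\lfloor\log J/(30\epsilon)\rfloor$ and $J\to\infty$, the first selection of Logit-GOMP is wrong with probability tending to one. By Corollary 1, Iso-GP needs only $C\log J$ samples for large $J$, with $C$ independent of $\epsilon$.

## 5 Concluding Remarks and Perspectives

For independent groups, the information in a logistic label is additive up to a universal constant, whatever the signal strength, class balance or predictor distributions. Greedy selection with a refitted link is therefore comparable to exhaustive search in population log-loss. It is also comparable in sample size, in the ranges of Corollaries 1 and 2.

The results have three limitations. Our proof gives a large value of $C_0$, and the best value is unknown. The refit takes time exponential in $kd$, so for unknown coefficients we do not obtain an efficient optimal method when $k$ is much larger than $\log J$. Finally, independence of the relevant groups is used throughout. A version of Theorem 1 for weakly dependent groups, such as the sites of a Markov chain, would bring sequence data within reach.
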